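\documentclass[a4paper,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pg}{P_{\operatorname{guess}}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\tb}{\widetilde{\mathsf{b}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Dimension-independent ensemble sizes for measuring information backflow\\
in classical and quantum stochastic processes}
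\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite-dimensional quantum evolution is divisible exactly when no ancilla-assisted ensemble shows an increase of its guessing probability. We determine how many states an ensemble needs, in the worst case, to display the largest such increase up to an additive error $\epsilon$. If the ancilla may have any finite dimension, then $O(\epsilon^{-3/2})$ states suffice whatever the dimension of the system, and the exponent $3/2$ cannot be lowered. For evolutions with commuting outputs probed without an ancilla, the optimal order is $\epsilon^{-2}$. Both quantum bounds are proved using free products of cyclic groups.
\end{abstract}

\maketitle

\section{Introduction}

When a system evolves without memory, whatever has been lost about its preparation stays lost. A revival of distinguishability, or \textit{information backflow}, is therefore evidence of memory, and its size is widely used to quantify non-Markovianity~\cite{BLP}. Buscemi and Datta~\cite{BD}, building on Blackwell's theorem~\cite{Blackwell} and its quantum versions~\cite{Chefles}, proved that such evidence is always available. If an evolution is not divisible, then the guessing probability of some ensemble increases. In general the ensemble involves an ancilla, which can be dropped when the outputs of the evolution commute.

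The ensembles in this criterion grow with the system. For outputs of dimension $d$, the teleportation argument behind it uses $d^2$ hypotheses; see also Ref.~\cite{Jencova}. This growth has been singled out as an obstacle to using the criterion~\cite{BJA,CRS}. An experiment, however, resolves probabilities only up to some accuracy $\epsilon$. Can the number of hypotheses be bounded in terms of $\epsilon$ alone, and if so, what is the best bound?

We answer this question, up to constant factors, in both settings of Ref.~\cite{BD}. For evolutions with commuting outputs and no ancilla, ensembles of $k$ states miss at most $\sqrt{2/k}$ of the largest backflow. This order is optimal: there is a classical process with a backflow of order $k^{-1/2}$ for which no such ensemble shows any backflow. With a quantum ancilla of unrestricted finite dimension the exponent changes. Ensembles of $k$ states then miss at most $25\,k^{-2/3}$, for every finite-dimensional quantum evolution, and an example shows that the exponent $2/3$ is optimal. It follows that a quantum ancilla, which is useless for deciding whether a classical process is divisible, does reduce the number of hypotheses needed to measure its backflow. Earlier work and the origin of the techniques are discussed in Section~\ref{sec:discussion}.

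Section~\ref{sec:mappings} fixes the notation and defines the backflow seen by $k$ states. The two main results, each consisting of a general bound and a matching example, are proved in Section~\ref{sec:semiclassical} for the semiclassical case and in Section~\ref{sec:quantum} for the quantum case.

\section{Dynamical mappings and information backflow}\label{sec:mappings}

All physical systems are finite dimensional; infinite-dimensional spaces appear only inside proofs. We omit identity operators and write $\Pi^\perp=1-\Pi$ for a projection $\Pi$. Prior probabilities are absorbed into the states, so that an \textit{ensemble of $M$ states} is a family $\mE=\{\rho_x\}_{x=1}^M$ of positive operators with $\sum_x\Tr\rho_x=1$. Its guessing probability is~\cite{YKL}
\begin{equation}\label{eq:dual}
\pg(\mE)=\max_{\{P_x\}}\sum_x\Tr[P_x\rho_x]=\min\{\Tr\sigma:\ \sigma\ge\rho_x\text{ for all }x\},
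\end{equation}
where $\{P_x\}$ ranges over POVMs. A POVM consisting of projections is called a PVM.

As in Ref.~\cite{BD}, a \textit{dynamical mapping} is a sequence of channels $(\mN^i)_{i\ge0}$ with a common input system $S$, arbitrary output systems, and $\mN^0=\mathsf{id}$. It is \textit{divisible} if $\mN^{i+1}=\mathcal{C}^{i+1}\circ\mN^i$ for suitable channels $\mathcal{C}^{i+1}$. It is \textit{semiclassical} if, for each $i\ge1$, all outputs of $\mN^i$ commute. For an ensemble $\mE$ on $S$, or on $S'S$ with $S'$ an ancilla, $\mE_i$ denotes the result of applying $\mN^i$ to $S$.

\begin{definition}[Backflow seen by $k$ states]
Given a dynamical mapping, let
\[
\bb_k:=\sup_{i\le i'}\ \sup_{\mE}\ \big[\pg(\mE_{i'})-\pg(\mE_i)\big],
\]
where $\mE$ ranges over ensembles of at most $k$ states on $S$. Define $\tb_k$ in the same way, with $\mE$ ranging over ensembles of at most $k$ states on $S'S$, for all finite-dimensional $S'$. Put $\bb:=\sup_k\bb_k$ and $\tb:=\sup_k\tb_k$.
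\end{definition}

In this notation, Ref.~\cite{BD} shows that a dynamical mapping is divisible if and only if $\tb=0$, and that a semiclassical one is divisible if and only if $\bb=0$. We study the worst-case differences $\bb-\bb_k$ and $\tb-\tb_k$.

\section{The semiclassical case}\label{sec:semiclassical}

\begin{proposition}[Semiclassical case]\label{prop:classical}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] Every semiclassical dynamical mapping satisfies $\bb-\bb_k\le\sqrt{2/k}$.
\item[(ii)] There is a semiclassical dynamical mapping with $\bb_k=0$ and $\bb\ge1/(75\sqrt k)$.
\end{enumerate}
\end{proposition}

Part (i) is obtained by merging hypotheses at random.

\begin{lemma}\label{lem:merge}
For an ensemble $\mE=\{\rho_x\}_{x=1}^M$ and a function $h:\{1,\dots,M\}\to\{1,\dots,k\}$, let $\mE^h=\{\sum_{x:h(x)=j}\rho_x\}_{j=1}^k$. Then $\pg(\mE^h)\ge\pg(\mE)$. If the $\rho_x$ commute, the average of $\pg(\mE^h)$ over all $h$ is at most $\pg(\mE)+\sqrt{2/k}$.
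\end{lemma}

\begin{proof}
For the first claim, guess $x$ and apply $h$. For the second, measure in a common eigenbasis, fix an outcome, and let $(w_x)$ be the posterior distribution. Put $t=\max_xw_x+1/\sqrt{2k}$. Numbers $u_x\in[0,1]$ satisfy Bonferroni's inequality $\sum_xu_x\le1+\sum_{x<y}u_xu_y$. Applying it to $w_x/t$ on each fibre of $h$ gives
\[
\max_j\sum_{x:h(x)=j}w_x\le t+\frac1t\sum_{x<y:\ h(x)=h(y)}w_xw_y .
\]
The average of the right-hand side over $h$ is at most $t+1/(2kt)\le\max_xw_x+\sqrt{2/k}$. Now average over the outcome.
\end{proof}

Merging commutes with the evolution. For $1\le i\le i'$, some $h$ therefore retains the increase $\pg(\mE_{i'})-\pg(\mE_i)$ up to $\sqrt{2/k}$. For $i=0$ there is no increase. This proves (i).

\subsection{A fully classical example}

To prove (ii), put $n=\max(k,9)$ and $\gamma=n^{-1/2}$. We first describe an auxiliary experiment with $2n$ lamps, one of which is marked. The lamps are lit independently, the marked one with probability $\gamma$ and the others with probability $\gamma^2$. A lamp is then chosen uniformly among the lit ones, or among all lamps if none is lit. The marked lamp is chosen with probability
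\[
a\ge\gamma\,\frac{1-(1-\gamma^2)^{2n}}{2n\gamma^2}\ge\frac{1-e^{-2}}{2\sqrt n}\ge\frac1{2n}.
\]
By symmetry, there is $q_0\in[0,1]$ such that the choice is distributed as follows: the marked lamp with probability $q_0$, and otherwise a uniformly random lamp. Thus $a=q_0+(1-q_0)/(2n)$. Put $q=2q_0/3$.

Both channels of the example begin by reading a symbol $x\in\{1,\dots,3n\}$ in a fixed basis. With probability $1/3$, the channel $\mN^1$ outputs an erasure flag. Otherwise it outputs a random set $J$, which contains $x$ and contains each other symbol independently with probability $\gamma$. The channel $\mN^2$ outputs $x$ with probability $q$, and otherwise a uniformly random symbol.

For any ensemble of $k$ states, an optimal guess at time $2$ is a function $h$ of the output with at most $n$ values. Each fibre of $h$ splits into pairs with at most one symbol left over. Hence the alphabet can be partitioned into $n$ pairs and $n$ singletons, with $h$ constant on each of these $2n$ blocks. We show that the block of the output of $\mN^2$ can be simulated exactly from the output of $\mN^1$.

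Given $J$, call a pair lit if it is contained in $J$. Call a singleton lit if it is contained in $J$ and an independent coin of bias $\gamma$ shows heads. This reproduces the lamp experiment with the block of $x$ marked, and we choose a block accordingly. Given an erasure, choose the block $I$ with probability $[(1-q)|I|-(1-q_0)]/n$; these numbers are nonnegative and sum to one. Altogether, $I$ is chosen with probability
\[
q\,\mathbf{1}[x\in I]+(1-q)\frac{|I|}{3n},
\]
which is the probability that the output of $\mN^2$ lies in $I$. Therefore $\bb_k=0$.

For the ensemble of $3n$ equiprobable symbols, on the other hand,
\[
\pg(\mE_1)\le\frac1{9n}+\frac23\cdot\frac1{3n\gamma},\qquad
\pg(\mE_2)=q+\frac{1-q}{3n}\ge\frac1{9n}+\frac23\Big(a-\frac1{6n}\Big),
\]
where we used that $1/|J|$ has mean at most $1/(3n\gamma)$. Since $n\ge9$, the difference is at least
\[
\frac2{3\sqrt n}\Big(\frac{1-e^{-2}}2-\frac13-\frac1{18}\Big)\ge\frac1{35\sqrt n}\ge\frac1{75\sqrt k}.
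\]
This completes the proof of Proposition~\ref{prop:classical}.

\section{The quantum case}\label{sec:quantum}

\begin{proposition}[Quantum case]\label{prop:quantum}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] Every dynamical mapping satisfies $\tb-\tb_k\le25\,k^{-2/3}$.
\item[(ii)] There is a dynamical mapping with $\tb-\tb_k\ge10^{-5}\,k^{-2/3}$.
\end{enumerate}
\end{proposition}

This follows from two lemmas. The first replaces the function $h$ by a family of non-commuting measurements: the old hypothesis $x$ specifies the measurement that reveals the new hypothesis $j$.

\begin{lemma}\label{lem:compress}
For all $M,k\ge2$ there are a finite-dimensional system $R$ and PVMs $\{Q^x_j\}_{j=1}^k$ on $R$, for $x=1,\dots,M$, with $\Tr Q^x_j=(\dim R)/k$ and the following property. For every ensemble $\mE=\{\rho_x\}_{x=1}^M$, on any finite-dimensional system, the ensemble of $k$ equiprobable states
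\[
\mE^Q=\Big\{\frac1{\dim R}\sum_x\rho_x\otimes Q^x_j\Big\}_{j=1}^k
\]
satisfies $\pg(\mE)\le\pg(\mE^Q)\le\pg(\mE)+25\,k^{-2/3}$.
\end{lemma}

The second shows that no family of measurements, of any dimension, achieves a better order.

\begin{lemma}\label{lem:example}
Let $L\ge2$ be an integer, $k=L^3$, $q=1/L+1/(5120L^2)$, and $\epsilon>0$. There are states $\beta_1,\dots,\beta_M$ of a finite-dimensional system $B$ such that:
\begin{enumerate}
\item[(a)] $\pg(\{\beta_x/M\}_x)\le1/L+\epsilon$;
\item[(b)] for any POVMs $\{Q^x_j\}_{j=1}^k$, $x=1,\dots,M$, on any finite-dimensional system $R$, there is a POVM $\{P_j\}_{j=1}^k$ on $BR$ with $\Tr_B[\beta_xP_j]\ge q\,Q^x_j-\epsilon$ for all $x$ and $j$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:quantum}]
For (i), add $R$ to the ancilla. Then $(\mE^Q)_i=(\mE_i)^Q$, and Lemma~\ref{lem:compress} applies at both times.

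For (ii), apply Lemma~\ref{lem:example} with $L=\lceil k^{1/3}\rceil\le2k^{1/3}$. Let $\mN^1$ and $\mN^2$ read $x$ in a fixed basis of $\mathbb{C}^M$ and output $\beta_x$ and $|x\rangle\langle x|$, respectively. By (a), $\tb\ge1-1/L-\epsilon$. At time $2$, a measurement on system and ancilla amounts to a POVM $\{Q^x_j\}_j$ on the ancilla for each $x$. By (b), every ensemble of at most $k$ states therefore obeys $\pg(\mE_1)\ge q\pg(\mE_2)-\epsilon$. Hence $\tb_k\le1-q+\epsilon$ and
\[
\tb-\tb_k\ge\frac1{5120L^2}-2\epsilon\ge\frac{k^{-2/3}}{20480}-2\epsilon .
\]
It remains to take $\epsilon$ small.
\end{proof}

Both lemmas are proved using a free product $\Gamma$ of finitely many finite cyclic groups. We write $\mathbb{C}[\Gamma]$ for its group algebra acting on $\ell^2(\Gamma)$ by left translations, and $C^*_r(\Gamma)$ for the norm closure. The trace $\tau$ is the coefficient of the identity element, that is, the diagonal matrix element at the empty word. We apply it also to operators with coefficients in a C*-algebra, all tensor products of C*-algebras being spatial. Such a group $\Gamma$ is residually finite~\cite{Gruenberg}: it has finite quotients $\Gamma_n$ such that every nontrivial element stays nontrivial for all large $n$. If $\tau_n$ is the normalized trace on $\ell^2(\Gamma_n)$, this gives
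\begin{equation}\label{eq:residual}
\tau_n(a)=\tau(a)\quad\text{for each }a\in\mathbb{C}[\Gamma]\text{ and all large }n.
\end{equation}

\subsection{Compression to $k$ states}

Let $\Gamma$ be the free product of $M$ copies of $\ZZ_k$, with generators $g_x$, and let $Q^x_1,\dots,Q^x_k\in\mathbb{C}[\Gamma]$ be the spectral projections of $g_x$. The next lemma is the infinite-dimensional form of Lemma~\ref{lem:compress}. In it, the vectors $\eta_j$ represent a measurement and $v$ is its success probability.

\begin{lemma}\label{lem:free}
Let $k\ge125$ and $\delta=k^{-1/3}$. Let $\mB$ be a unital C*-algebra on a Hilbert space $\mK$, let $X_1,\dots,X_M\in\mB$ satisfy $0\le X_x\le1$, and put
\[
\Lambda=\sum_xX_x,\qquad A_j=\sum_xX_x\otimes Q^x_j .
\]
Let $\varphi$ be a positive functional on $\mB$ with $\varphi(1)\le1$ and $\varphi(\Lambda)=1$. Suppose that $\eta_1,\dots,\eta_k\in\mK\otimes\ell^2(\Gamma)$ satisfy
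\begin{equation}\label{eq:complete}
\sum_j\ip{\eta_j}{a\eta_j}=\varphi(\tau(a))\quad\text{for all }a\in\mB\otimes C^*_r(\Gamma).
\end{equation}
Then $v:=\sum_j\ip{\eta_j}{A_j\eta_j}\le\varphi(1)+18\delta^2$.
\end{lemma}

\begin{proof}
Note that $v\le1$, because $A_j\le\Lambda$. We repeatedly use $1/(k\delta)=\delta^2$ and $\delta\le1/5$.

\textit{Step 1: the tree structure of $A_j$.} Let $E_x$ project onto the reduced words that begin with a nontrivial power of $g_x$. These projections are mutually orthogonal. In the factorization $\ell^2(\Gamma)\cong\ell^2(\ZZ_k)\otimes\operatorname{ran}E_x^\perp$ we have
\[
E_x^\perp=|0\rangle\langle0|\otimes1,\qquad Q^x_j=|f_j\rangle\langle f_j|\otimes1,
\]
where $\{f_j\}$ is the Fourier basis. Write $|f_j\rangle=s|0\rangle+c|h_j\rangle$, with $s^2=1/k$, $c^2=1-1/k$, and $h_j$ a unit vector orthogonal to $|0\rangle$. Put $a_{x,j}=|0\rangle\langle h_j|\otimes1$ and $\Pi_j=\sum_xa_{x,j}^*a_{x,j}$. Then $\Pi_j$ is a projection commuting with every $E_x$. Since $\sum_j|h_j\rangle\langle h_j|=c^{-2}(1-|0\rangle\langle0|)$,
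\begin{equation}\label{eq:Pi}
\sum_j\Pi_j\le1+\frac1{k-1}.
\end{equation}

Fix $j$. Splitting off the longest initial run of letters $h_j$, every $\psi\in\mK\otimes\ell^2(\Gamma)$ has an orthogonal expansion
\[
\psi=\sum_wa^*_{w_1,j}\cdots a^*_{w_m,j}\,\psi_w .
\]
Here $w=(w_1,\dots,w_m)$, $m\ge0$, runs over strings with distinct consecutive symbols, $\Pi_j\psi_w=0$, and $E_{w_m}\psi_w=0$ if $m\ge1$. In particular $\psi_\emptyset=\Pi_j^\perp\psi$. In these coordinates,
\begin{equation}\label{eq:form}
\ip{\psi}{A_j\psi}=\sum_{w\ne\emptyset}\big\|X_{w_1}^{1/2}(c\,\psi_w+s\,\psi_{w'})\big\|^2 ,
\end{equation}
where $w'$ is $w$ without its first symbol, and $\psi_{w'}$ is read as $E_x^\perp\psi_\emptyset$ when $w=(x)$. For $0<\alpha<1$, each term is at most
\begin{equation}\label{eq:term}
\frac{\|\psi_w\|^2}{1-\alpha}+\frac{\ip{\psi_{w'}}{X_{w_1}\psi_{w'}}}{k\alpha}.
\end{equation}
Hence $A_j\le(1-\alpha)^{-1}+\Lambda/(k\alpha)$. This bound alone would give an error of order $k^{-1/2}$. We use it with $\alpha=\delta/2$: setting
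\[
Z=\frac1{1-\delta}+4\delta^2\Lambda,\qquad N=\frac\delta{2(1-\delta)}+2\delta^2\Lambda,
\]
we obtain
\begin{equation}\label{eq:gap}
Z-A_j\ge N\ge\frac\delta2Z .
\end{equation}
Let $G_j=(Z-A_j)^{-1}$. Note also that $\varphi(Z)\le3/2$.

\textit{Step 2: a Schur complement.} By \eqref{eq:form}, the compression $\Pi_j(Z-A_j)\Pi_j$ is block diagonal with respect to the last symbol $x$ of the string. Its block $H_x$ acts only on $\mK$ and on the string, and does not depend on $j$. Apply \eqref{eq:term} with $\alpha=\delta$ to all strings ending in $x$ except $(x)$ itself, whose term is at most $\|\psi_{(x)}\|^2$ when $\psi_\emptyset=0$. This shows that $H_x$ dominates $\delta/(1-\delta)$ times the projection onto the string $(x)$. The diagonal entry $C_x$ of $H_x^{-1}$ at that string, an operator on $\mK$, therefore satisfies $0\le C_x\le(1-\delta)/\delta$. Define
\[
\Sigma_x=s^2X_x+s^2c^2X_xC_xX_x,\qquad\Sigma=\sum_x\Sigma_x,\qquad T=Z-\Sigma .
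\]
Then $0\le\Sigma_x\le\delta^2X_x$, so that $\Sigma\le\delta^2\Lambda\le N/2$ and $1\le T\le Z$.

In \eqref{eq:form}, $\psi_\emptyset$ is coupled only to the components $\psi_{(x)}$, through $sc\,X_xE_x^\perp$. Consequently the Schur complement of $Z-A_j$ on $\operatorname{ran}\Pi_j^\perp$ is
\begin{equation}\label{eq:schur}
Z-\sum_x\Sigma_xE_x^\perp=T+\sum_x\Sigma_xE_x\le T+\delta^2 .
\end{equation}
Its inverse is $\Pi_j^\perp G_j\Pi_j^\perp$, so evaluation at the empty word gives $\tau(G_j)=T^{-1}$. In particular $T\in\mB$.

Given $\zeta_0\in\operatorname{ran}\Pi_j^\perp$, let $\zeta_1\in\operatorname{ran}\Pi_j$ minimize the quadratic form of $Z-A_j$ at $\zeta=\zeta_0+\zeta_1$. Then
$\ip{\zeta_1}{(Z-A_j)\zeta_1}=s^2c^2\sum_x\ip{\zeta_0}{X_xC_xX_xE_x^\perp\zeta_0}$. Together with \eqref{eq:gap} and \eqref{eq:schur}, this gives
\begin{equation}\label{eq:trial}
\ip{\zeta}{(Z-A_j)\zeta}\le\ip{\zeta_0}{(T+\delta^2)\zeta_0},\qquad
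\ip{\zeta_1}{N\zeta_1}\le\delta^2\ip{\zeta_0}{\Lambda\zeta_0}.
\end{equation}

\textit{Step 3: using the completeness relation.} Put $F_l=TG_lT-T$. Since $\tau(F_l)=0$, Eq.~\eqref{eq:complete} gives $\sum_j\ip{\eta_j}{F_l\eta_j}=0$ for every $l$. Define
\[
r_j=(Z-A_j-\delta T)\eta_j,\qquad\mathsf{S}=\sum_j\ip{r_j}{G_jr_j}\ge0 .
\]
Expanding $\mathsf{S}$ and using $Z=T+\Sigma$, we find
\begin{align}
v+\mathsf{S}&=\varphi\big((1-\delta)^2T+\Sigma\big)+\delta^2\sum_j\ip{\eta_j}{F_j\eta_j}\nonumber\\
&\le(1-\delta)\varphi(1)+5\delta^2-\delta^2\sum_j\sum_{l\ne j}\ip{\eta_j}{F_l\eta_j}.\label{eq:identity}
\end{align}

\textit{Step 4: the terms with $l\ne j$.} For a vector $\eta$, take $\zeta_0=\Pi_l^\perp\eta$ and the corresponding $\zeta=\zeta_0+\zeta_1$ from Step~2. Insert \eqref{eq:trial} into the inequality
$\ip{T\eta}{G_lT\eta}\ge2\re\ip{\zeta}{T\eta}-\ip{\zeta}{(Z-A_l)\zeta}$.
Since $\Pi_l$ commutes with $T$ and $\Lambda$, the result is
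\[
-\ip{\eta}{F_l\eta}\le\delta^2\|\eta\|^2+\ip{\eta}{T\Pi_l\eta}+2\delta\,\ip{\eta}{\Lambda\eta}^{1/2}\,\|N^{-1/2}T\Pi_l\eta\| .
\]
Set $\eta=\eta_j$ and sum over $j$ and $l\ne j$. The first term contributes at most $k\delta^2\varphi(1)=\varphi(1)/\delta$. By \eqref{eq:Pi}, the second contributes at most $2\varphi(T)\le3$. By the Cauchy--Schwarz inequality, the third contributes at most $2\delta\sqrt{k\mathsf{W}}$, where
\[
\mathsf{W}=\sum_j\sum_{l\ne j}\|N^{-1/2}T\Pi_l\eta_j\|^2 .
\]
In \eqref{eq:identity} the terms of first order in $\delta$ now cancel, leaving
\begin{equation}\label{eq:almost}
v+\mathsf{S}\le\varphi(1)+8\delta^2+2\delta^{3/2}\sqrt{\mathsf{W}} .
\end{equation}

\textit{Step 5: $\mathsf{S}$ controls $\mathsf{W}$.} By \eqref{eq:gap}, $TN^{-1}T\le2T/\delta$. With \eqref{eq:Pi} this yields
\[
\mathsf{W}\le\sum_j\|N^{-1/2}T\Pi_j^\perp\eta_j\|^2+\frac3{(k-1)\delta},
\]
and the last term is at most $4\delta^2$. By the definition of $r_j$,
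\[
(1-\delta)T\Pi_j^\perp\eta_j=\Pi_j^\perp(r_j+A_j\eta_j-\Sigma\eta_j).
\]
The three vectors on the right obey
\[
\sum_j\|N^{-1/2}r_j\|^2\le\frac{2\mathsf{S}}\delta,\qquad
\sum_j\|N^{-1/2}\Pi_j^\perp A_j\eta_j\|^2\le\frac\delta2,\qquad
\sum_j\|N^{-1/2}\Sigma\eta_j\|^2\le\frac{\delta^2}2 .
\]
The first bound holds because $N^{-1}\le(2/\delta)Z^{-1}\le(2/\delta)G_j$. For the second, \eqref{eq:form} gives $\Pi_j^\perp A_j\Pi_j^\perp\le\Lambda/k\le\delta N/2$, so $\|N^{-1/2}\Pi_j^\perp A_j^{1/2}\|^2\le\delta/2$; then use $v\le1$. The third holds because $\Sigma N^{-1}\Sigma\le\Sigma/2$. Therefore
\[
\sqrt{\mathsf{W}}\le\frac54\Big(\sqrt{2\mathsf{S}/\delta}+\sqrt{\delta/2}+\delta/\sqrt2\Big)+2\delta\le2\sqrt{\mathsf{S}/\delta}+3\sqrt\delta .
\]
The last term of \eqref{eq:almost} is thus at most $4\delta\sqrt{\mathsf{S}}+6\delta^2\le\mathsf{S}+10\delta^2$, which proves the claim.
\end{proof}

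\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Let the $Q^x_j$ act on $R=\ell^2(\Gamma_n)$. By \eqref{eq:residual}, they have the required trace for large $n$. The lower bound holds because one can guess $x$ and then measure $\{Q^x_j\}_j$. The upper bound is trivial for $k\le125$, so let $k>125$.

Suppose that for every large $n$ some ensemble $\mE^{(n)}=\{\rho^{(n)}_x\}_x$ violates the upper bound. Let $\sigma_n$ attain the minimum in \eqref{eq:dual} for $\mE^{(n)}$, and restrict the system to the support of $\sigma_n$. Let $\{P_j^{(n)}\}_j$ be an optimal POVM for $(\mE^{(n)})^Q$. Let $\mB$ be the C*-algebra of bounded sequences of operators on these supports, and put
$X_x=(\sigma_n^{-1/2}\rho_x^{(n)}\sigma_n^{-1/2})_n$, so that $0\le X_x\le1$. Taking limits along a free ultrafilter, define
\[
\varphi(b)=\lim_n\Tr[\sigma_nb_n],\qquad
\omega_j(a)=\lim_n\frac1{|\Gamma_n|}\Tr\big[P_j^{(n)}\sigma_n^{1/2}a_n\sigma_n^{1/2}\big],
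\]
for $b\in\mB$ and for $a$ in the algebraic tensor product of $\mB$ and $\mathbb{C}[\Gamma]$. Then $\varphi(\Lambda)=1$, $\varphi(1)=\lim_n\pg(\mE^{(n)})\le1$, and
\[
\sum_j\omega_j(A_j)\ge\varphi(1)+25\,k^{-2/3}.
\]
The functionals $\omega_j$ are positive, and by \eqref{eq:residual} they sum to $\varphi\otimes\tau$. Let $\mK$ be the GNS space of $\varphi$, so that $\mK\otimes\ell^2(\Gamma)$ is that of $\varphi\otimes\tau$. A positive functional dominated by $\varphi\otimes\tau$ is a vector functional in this representation. Thus $\omega_j(a)=\ip{\eta_j}{a\eta_j}$ for some vectors $\eta_j$, and \eqref{eq:complete} follows by continuity. This contradicts Lemma~\ref{lem:free}.
\end{proof}

\subsection{Optimality of the exponent}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
We may assume $\epsilon\le1$. Let $\Gamma=\ZZ_M*\ZZ_L$, with $M$ so large that $(L^{-1/2}+M^{-1/2})^2\le1/L+\epsilon/2$. Let $e_1,\dots,e_M$ be the spectral projections of the first generator, and let $p$ be one spectral projection of the second. The state $\beta_x$ will be proportional to $pe_xp$ in a finite quotient of $\Gamma$.

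By Naimark's theorem, POVMs with $k$ outcomes on $R$ dilate to PVMs on $R\otimes\mathbb{C}^k$ through one and the same isometry. It therefore suffices to prove (b) for PVMs. We treat all of them at once by working in the universal unital C*-algebra $\mR$ generated by $M$ PVMs $\{Q^x_j\}_{j=1}^k$.

\textit{Step 1: consequences of freeness.} Let $\mA=\operatorname{span}\{e_x\}\otimes\mR$. Let $\EE:C^*_r(\Gamma)\otimes\mR\to\mA$ be the conditional expectation that keeps the coefficients of the elements of $\ZZ_M$. For $a\in\mA$ write $\bar a=\tau(a)\in\mR$. Put
\[
Q_j=\sum_xe_x\otimes Q^x_j,\qquad\kappa=L-1,\qquad u=Lp-1 .
\]
Then $u$ commutes with $\mR$, and $\tau(u)=0$, $up=\kappa p$, $u^2=(\kappa-1)u+\kappa$. For $m\ge1$ and $a_0,\dots,a_m\in\mA$,
\begin{equation}\label{eq:reduced}
\EE(a_0ua_1u\cdots ua_m)=0\quad\text{whenever }\bar a_1=\dots=\bar a_{m-1}=0,
\end{equation}
because the product is a combination of reduced words containing a letter from $\ZZ_L$. It follows that, for all $a,b\in\mA$,
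\begin{equation}\label{eq:moments}
\EE(uau)=\kappa\bar a,\qquad\EE(uaubu)=\kappa(\kappa-1)\bar a\bar b .
\end{equation}
Let $E$ project onto the words that begin with a letter from $\ZZ_M$. Then $E^\perp aE^\perp=\bar aE^\perp$ for $a\in\mA$, while $EpE=E/L$, $EuE=0$ and $Eu^2E=\kappa E$. In particular,
\begin{equation}\label{eq:ap}
\|ap\|\le\|aE^\perp\|+\|a\|\,\|Ep\|=\|\overline{a^*a}\|^{1/2}+L^{-1/2}\|a\| .
\end{equation}

Now define
\[
m_j=(1+k\bar Q_j)^{-1},\qquad O=\sum_jQ_jm_juQ_j,\qquad
\nu=\sum_jQ_jm_j\bar Q_j,\qquad\mu=\sum_jm_j\bar Q_j^2 .
\]
We have $0\le m_j\bar Q_j\le1/k$ and $\sum_j\bar Q_j=1$, and the $Q_j$ are mutually orthogonal projections. Hence
\begin{equation}\label{eq:nu}
\nu^*\nu\le\frac1k,\qquad\overline{\nu^*\nu}\le\frac1{k^2},\qquad\frac1{2k}\le\mu\le\frac1k .
\end{equation}
The lower bound on $\mu$ comes from the tangent line inequality $y^2/(1+ky)\ge3y/(4k)-1/(4k^2)$ for $y\ge0$. It is the source of the gain over $1/L$.

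The blocks of $O$ are $a^*ua$ with $a=m_j^{1/2}Q_j$, where $\|a\|\le1$ and $\|E^\perp a\|^2=\|m_j\bar Q_j\|\le1/k$. Splitting $u$ into blocks with respect to $E$ gives
\begin{equation}\label{eq:O}
\|O\|\le2\sqrt{L/k}+L/k\le3/L .
\end{equation}

\textit{Step 2: a perturbation of $p$.} The POVM $\{pQ_jp\}_j$ on the range of $p$ corresponds to guessing $x$ and then measuring $\{Q^x_j\}_j$. We perturb it. Set
\[
\theta=\frac1{320},\qquad t=\theta L,\qquad\lambda=t\kappa,\qquad w=2\lambda^2\nu^*\nu .
\]
By \eqref{eq:ap}--\eqref{eq:O},
\[
\|tO\|\le3\theta,\quad\|\lambda\nu p\|\le2\theta,\quad\|pwp\|\le8\theta^2,\quad
\|w\|\le2\theta^2L,\quad\|\bar w\|\le2\theta^2/L^2 .
\]
Define
\[
V=(1+tO-\lambda\nu)p,\qquad D=p\,[\,tO-\lambda(\nu+\nu^*)+w\,]\,p,\qquad Y_1=V(1-D/2).
\]
Since $(1+tO)^{-1}\le2$, we have $V^*(1+tO)^{-1}V\le p+D$. Moreover $\|D\|\le1$, and $(1-y/2)^2(1+y)\le1$ for $|y|\le1$. Thus $Y_1^*(1+tO)^{-1}Y_1\le p$, which implies
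\begin{equation}\label{eq:Y1}
Y_1Y_1^*\le1+tO .
\end{equation}

To compute $\EE(Y_1)$, introduce the centred operators
\begin{align*}
O_1&=\sum_jQ_jm_ju(Q_j-\bar Q_j)=O-\nu u,\\
O_2&=\sum_j(Q_j-\bar Q_j)m_ju(Q_j-\bar Q_j)=O-\nu u-u\nu^*+\mu u .
\end{align*}
From $up=\kappa p$ we get $V=p+tO_1p$ and $D=t\,pO_2p-\lambda\mu p+pwp$. Substituting $p=(1+u)/L$ and applying \eqref{eq:reduced} and \eqref{eq:moments} gives
\begin{equation}\label{eq:three}
L\,\EE(V)=1,\qquad L\,\EE(D)=-\lambda\mu+\frac{w+\kappa\bar w}L,\qquad
L^2\,\EE(O_1D)=\EE\big(O_1(tO_2+wu)\big).
\end{equation}
For the last identity, note that $\EE$ annihilates $O_1$, $O_1u$, $O_1uwu$, $O_1uO_2$, $O_1O_2u$ and $O_1uO_2u$.

Write $\|A\|_\EE=\|\EE(A^*A)\|^{1/2}$. This is a norm, bounded by $\|A\|$, and $\|\EE(A^*A')\|\le\|A\|_\EE\|A'\|_\EE$. By \eqref{eq:moments}, $\|aub\|_\EE\le\sqrt\kappa\,\|\overline{a^*a}\|^{1/2}\|b\|$ for $a,b\in\mA$. Therefore
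\[
\|O_1^*\|_\EE\le4/L,\qquad\|O_2\|_\EE\le6/L,\qquad
\|wu\|_\EE\le(\kappa\|w\|\|\bar w\|)^{1/2}\le2\theta^2,
\]
and so $\|L^2\EE(O_1D)\|\le26\theta/L$. As $Y_1=V-D/2-tO_1D/2$, Eq.~\eqref{eq:three} yields
\begin{equation}\label{eq:EY1}
L\,\EE(Y_1)=1+\frac{\lambda\mu}2-\frac w{2L}+f,\qquad f\in\mA,\quad\|f\|\le\frac{14\theta^2}L .
\end{equation}

\textit{Step 3: the measurement.} The last two terms of \eqref{eq:EY1} are cancelled by
\[
Y_2=\Big(1+\frac w{2L}-f\Big)p .
\]
We have $\|(1+\frac w{2L})p\|^2\le1+\frac1L\|pwp\|(1+\frac{\|w\|}{4L})\le1+9\theta^2/L$. Hence $\|Y_2\|\le1+19\theta^2/L$ and $\|Y_2\|^2\le1+40\theta^2/L$. By \eqref{eq:nu}, $\lambda\mu/4\ge\theta/(16L)$. Thus in
\[
Y=\frac{Y_1+Y_2}2\cdot\Big(1+\frac\theta{16L}\Big)\Big(1+\frac{\lambda\mu}4\Big)^{-1}
\]
the factor after the dot is a contraction, and it commutes with $p$. Using \eqref{eq:Y1}, \eqref{eq:EY1} and $YY^*\le(Y_1Y_1^*+Y_2Y_2^*)/2$, we obtain
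\[
Y=Yp,\qquad L\,\EE(Y)=1+\frac\theta{16L},\qquad YY^*\le\Delta:=1+\frac{20\theta^2}L+\frac t2O .
\]
The operator $\Delta$ is invertible and commutes with every $Q_j$, and $\EE(\Delta)=1+20\theta^2/L$. Put $K_j=Q_j\Delta^{-1/2}Y$. Then $K_j=K_jp$ and $\sum_jK_j^*K_j\le p$. Expanding $\EE(A^*A)\ge0$ for $A=K_j-Q_j\Delta^{1/2}/L$ gives
\[
L\,\EE(K_j^*K_j)\ge\frac1L\Big(1+\frac\theta{8L}-\frac{20\theta^2}L\Big)Q_j=q\,Q_j .
\]
In terms of the unital completely positive maps $\phi_x(A)=ML\,\tau(e_xpApe_x)\in\mR$, this reads
\begin{equation}\label{eq:response}
\phi_x(K_j^*K_j)\ge q\,Q^x_j\quad\text{for all }x,j .
\end{equation}

\textit{Step 4: passing to finite dimension.} Let $\epsilon'=\epsilon/4$ and $K_0=(1-\sum_{j\ge1}K_j^*K_j)^{1/2}$. Approximate $K_0,\dots,K_k$ in norm by elements $\widetilde K_j$ of the algebraic tensor product of $\mathbb{C}[\Gamma]$ and $\mR$. With $\Xi=\sum_{j\ge0}\widetilde K_j^*\widetilde K_j$, Eq.~\eqref{eq:response} lets us arrange that, for all $x$ and all $j\ge1$,
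\begin{equation}\label{eq:approx}
\phi_x(\widetilde K_j^*\widetilde K_j)\ge q\,Q^x_j-\epsilon',\qquad\phi_x\big((\Xi-1)^2\big)\le(\epsilon')^2 .
\end{equation}
Take $B=\ell^2(\Gamma_n)$ and $\beta_x=ML\,pe_xp/|\Gamma_n|$. Only finitely many group elements occur in \eqref{eq:approx}. By \eqref{eq:residual}, for all large $n$ the $\beta_x$ are states and \eqref{eq:approx} holds with $\phi_x=\Tr_B[\beta_x\,\cdot\,]$. These are inequalities in $\mR$, so they persist in every representation of $\mR$.

Fix the representation given by PVMs on $R$, and put $K_j'=\widetilde K_j\max(1,\Xi)^{-1/2}$. Then $\sum_j(K_j')^*K_j'\le1$ and
\[
(\widetilde K_j-K_j')^*(\widetilde K_j-K_j')\le(\Xi^{1/2}-1)_+^2\le(\Xi-1)^2 .
\]
For a unit vector $\psi$ of $R$, apply the triangle inequality to the seminorm $A\mapsto\ip{\psi}{\phi_x(A^*A)\psi}^{1/2}$. It gives
$\phi_x(\widetilde K_j^*\widetilde K_j)\le\phi_x((K_j')^*K_j')+3\epsilon'$. Any POVM with $P_j\ge(K_j')^*K_j'$ for $j=1,\dots,k$ therefore satisfies (b).

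Finally, let $z=1/L+\epsilon/2$. By \eqref{eq:ap}, $\|pe_xp\|\le z$ on $\ell^2(\Gamma)$. By \eqref{eq:residual} and polynomial approximation on $[0,1]$, it follows that $\tau_n((pe_xp-z)_+)\to0$. The operator
\[
\frac L{|\Gamma_n|}\Big[zp+\sum_x(pe_xp-z)_+\Big]
\]
dominates every $\beta_x/M$, and its trace tends to $z$. By \eqref{eq:dual}, (a) holds for large $n$.
\end{proof}

Combining the two settings gives a separation for classical processes.

\begin{corollary}
For the classical processes of Proposition~\ref{prop:classical}(ii), no ensemble of $k$ states shows any backflow, even with a classical ancilla. With a quantum ancilla, an ensemble of $k$ equiprobable separable states shows a backflow of at least $(1-O(k^{-1/6}))\,\bb$.
\end{corollary}

\begin{proof}
For the first claim, condition on the value of the ancilla and use $\bb_k=0$. For the second, choose an ensemble $\mE$ on $S$ with backflow at least $\bb-k^{-2/3}$. The states of $\mE^Q$ are separable, and by Lemma~\ref{lem:compress} they show a backflow of at least $\bb-26\,k^{-2/3}$. Now use $\bb\ge1/(75\sqrt k)$.
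\end{proof}

\section{Discussion}\label{sec:discussion}

By Propositions~\ref{prop:classical} and~\ref{prop:quantum}, the least $k$ that guarantees $\bb-\bb_k\le\epsilon$ for all semiclassical mappings is $\Theta(\epsilon^{-2})$, and the least $k$ that guarantees $\tb-\tb_k\le\epsilon$ for all mappings is $\Theta(\epsilon^{-3/2})$. The compression of Lemma~\ref{lem:compress} does not depend on the evolution. A single ensemble of $k$ states thus follows the guessing probability of a given large ensemble at all times and under every dynamical mapping. It also preserves separability between system and ancilla.

The closest earlier results concern the existence of a backflow, or use ensembles that grow with the dimension. For bijective mappings, two states suffice to detect non-divisibility~\cite{CKR,BJA}. In continuous time this was extended to image non-increasing mappings~\cite{CRS} and to qubits~\cite{CC}. These results do not compare the size of the two-state backflow with $\tb$. Jen\v{c}ov\'a~\cite{Jencova} showed that the largest increase between two channels, divided by the initial guessing probability, equals half of their diamond-norm deficiency, and that $d^2$ states suffice to attain it. Our quantity $\tb$ is the increase itself, without this normalization. We are not aware of an earlier dimension-independent bound on $\tb-\tb_k$ that tends to zero with $k$. In classical statistics, comparison by decision problems with $k$ actions is known to be weaker than full comparison~\cite{Blackwell,Torgersen}. What Proposition~\ref{prop:classical} adds is the optimal order of the gap in guessing probability.

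Lemma~\ref{lem:compress} can also be read as a statement about encrypting a uniform message $j$ with a key $x$ about which an adversary holds quantum information. The message is at most $25\,k^{-2/3}$ easier to guess than the key. Hiding a message in a key-dependent basis is familiar from information locking~\cite{HLSW}. Leftover hashing~\cite{TSSR} is informative when the key is hard to guess, whereas here an additive bound is needed over the whole range of guessing probabilities.

Several of the tools are borrowed. Splitting operators according to the first letter of a word, which gives \eqref{eq:gap}, \eqref{eq:ap} and \eqref{eq:O}, is the standard route to norm inequalities in free products~\cite{Haagerup,Junge}. The Schur complement \eqref{eq:schur} is the cavity formula for resolvents on trees~\cite{ATA}. The use of resolvents as barriers is in the spirit of Ref.~\cite{BSS}, and the centring in $O_2$ imitates Hoeffding's decomposition~\cite{Hoeffding}. The passage from the exponent $1/2$ to $2/3$ comes from combining these tools with the completeness relation \eqref{eq:complete} of the measurement.

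Our results have three limitations. First, we count hypotheses only: the ancilla of Lemma~\ref{lem:compress} depends on $M$ and $k$, and the proof gives no bound on its dimension. Second, Proposition~\ref{prop:quantum}(ii) limits the accuracy with which a backflow is measured; unlike Proposition~\ref{prop:classical}(ii), it does not assert that the backflow goes undetected. Third, we have not determined the worst case of $\bb-\bb_k$ for mappings with non-commuting outputs.

\end{document}
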